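# Opaque Selling with Publicly Fair Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buyers of an opaque good (OG) are often assumed to expect each of its components with equal probability, while the seller picks the component that suits his inventory. This paper asks how much of the seller's benefit survives if the buyers must be exactly right. Each delivery must be uniform given a public record of all offers, sales and OG deliveries so far, which omits only the good taken by each regular buyer. We study a $T$-period version of the model of Liu, Xiao and Zhang, with inventories equal to the mean demand under a uniquely most profitable offer set. The optimal gap to the fluid revenue is $\gamma\sqrt T+o(\sqrt T)$, where $\gamma$ is the value of a causal transport problem. We solve that problem when regular purchases and OG deliveries have proportional covariances. In a symmetric market where everyone buys, and a share $q$ buys one OG containing all goods, the gap is asymptotically $|\sqrt{1-q}-\sqrt q|$ times the gap under fresh lotteries. At $q=1/2$ it has exact order $\sqrt{\log T}$.

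**Keywords:** Opaque Selling; Inventory Pooling; Fluid Gap; Causal Transport.

## 1 Introduction

An opaque good (OG) promises one unit from a stated set of physical goods. In the model of Liu, Xiao and Zhang (2021), the seller controls the offer set over time and fills each OG order with whichever good he can best spare. He obeys an honesty constraint: every good he displays must be in stock. Yet in that paper's examples, customers expect equal odds, and nothing makes this belief correct. A customer who knows what earlier buyers received may be able to predict her own delivery.

The obvious remedy is to run a fresh lottery for each order, which gives up control of fulfillment. A small example shows that this concedes too much.

Goods A and B have two units each, and three customers arrive. A regular customer pays 1 and wants only A or only B, with equal probability. An OG customer pays 0.6. The first customer is of either kind with equal probability, the second wants the OG, and the third is regular. Serving everyone earns 2.4 on average. If the first two units sold are the same good, the third sale is lost with probability one half.

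- Policy 1 uses fresh lotteries. It earns $2.4-1/4=2.15$.
- Policy 2 gives the second customer the good that the first did not get. It earns 2.4, but her delivery is predictable whenever it follows another OG delivery.
- Policy 3 does the same only if the first customer was regular, and otherwise uses fresh lotteries. It earns $2.4-1/8=2.275$.

Under Policy 3, OG deliveries are independent fair coin tosses to anyone who does not see which good the regular customer took. The seller is using his regular customers as the source of randomness. We call such a policy *publicly fair*. How much can it achieve over a long season?

We answer this for inventories matched to mean demand (Assumption 1 below), and make three contributions.

First, for any menu of OGs and any choice model meeting that assumption, we determine the coefficient of $\sqrt T$ in the optimal fluid gap. It is strictly smaller than under fresh lotteries whenever an OG is sold and every good has regular demand.

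Second, we give the coefficient in closed form when regular purchases and OG deliveries have proportional covariances. In the symmetric market of Section 6, where everyone buys, an OG share $q$ leaves the fraction $|\sqrt{1-q}-\sqrt q|$ of the lottery gap. A 10% share thus removes 37% of it. Beyond one half, more OG demand increases the fraction left.

Third, when the two covariances are equal and nonzero, we show that the two kinds of noise can be cancelled down to order $\sqrt{\log T}$, and no further. In the symmetric market with $q=1/2$, this is the order of the entire revenue cost of public fairness.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 determines the fluid gap, Section 5 treats equal covariances, and Section 6 applies both to the symmetric market. Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

Fay and Xie (2008) introduce probabilistic goods. Fay and Xie (2015) show that assigning them before demand is known can support higher prices. Xiao and Chen (2014) study pooling with two goods. Liu, Xiao and Zhang (2021) allow many OGs and prove that a fluid policy has a gap of lower order than the scale of the problem. They leave aside customers' reactions to fulfillment decisions.

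The closest quantitative results concern two extremes. Elmachtoub et al. (2019) and Freund et al. (2023) connect unrestricted fulfillment with balanced allocation. There, any fixed positive share of flexible arrivals keeps the expected imbalance bounded (Peres et al., 2015), whereas independent placements give order $\sqrt T$. With exogenous random consumption, Jasin and Kumar (2012) obtain bounded loss for nondegenerate fluid programs. Matched inventories are degenerate, and such programs can have gaps of order $\sqrt T$ (Bumpensanti and Wang, 2020).

Other work trades truthfulness against performance. Sailer et al. (2026) bound the distance between displayed probabilities and the true ones given the system state. Efron (1971) and McNulty and Raban (2026) trade predictability against balance. Xu et al. (2026) observe that collusion which preserves marginal laws escapes audits of those laws. We allow no predictability from the public record, and know of no earlier result on the pooling that remains possible.

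Several of our ideas have precedents elsewhere. Using private information while keeping an observed process indistinguishable from noise is central to Kyle (1985), Back and Pedersen (1998), and posterior matching (Shayevitz and Feder, 2011). Our limit problem is a causal transport problem in the sense of Lassalle (2018) and Backhoff-Veraguas et al. (2017). Maintaining the exact law of a running sum appears in Liu, Sah and Sawhney (2022). We also use stepwise maximal coupling, as in Marton (1986), together with Lindeberg smoothing, a Bessel-bridge drift, and the Morse lemma.

## 3 Model Formulation

### 3.1 Problem Description

There are $m$ physical goods, with initial inventories $Q=(Q_1,\dots,Q_m)$, and finitely many products with prices $r_j\ge0$. Products $1,\dots,m$ are the goods themselves, and their sales are called *regular*. Every other product $j$ is an OG, that is, a set of at least two goods. Let $u_j\in\mathbb R^m$ be the uniform distribution on the goods in product $j$. Thus $u_i=e_i$ for $i\le m$. Put $u_0=e_0=0$.

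We use discrete time in place of Poisson arrivals. In period $t=1,\dots,T$, the seller offers a set $S_t$. Every good contained in an offered product must be in stock. The customer chooses $J_t=j\in S_t$ with probability $P_j(S_t)$, and otherwise buys nothing ($J_t=0$). Given $S_t$, her choice is independent of the past. She receives a good $I_t$ in her product at once, with $I_t=0$ if she buys nothing. The seller may randomize privately.

The *label* $\xi_t$ equals $J_t$, except that all regular sales share the label "reg". The *public record* before delivery $t$ consists of $S_1,\dots,S_t$, the labels $\xi_1,\dots,\xi_t$, and all earlier OG deliveries.

**Definition 1.** *A policy is publicly fair if, whenever $\xi_t$ is an OG $j$, the conditional law of $I_t$ given the public record is $u_j$. It is a lottery policy if $I_t$ is a fresh independent draw from $u_j$.*

Write $V^{\rm lot}\le V^{\rm pf}\le V^*$ for the optimal expected revenues of lottery, publicly fair and unrestricted policies.

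Under a publicly fair policy, equal odds is the correct belief even for a customer who knows the policy and has read the whole record. The definition concerns information available before a delivery. An observer who later learns the leftover stock may still infer that the seller was steering. If the record also showed which good each regular buyer took, public fairness would yield only $V^{\rm lot}$.

### 3.2 The Fluid Benchmark

Let $R(S)=\sum_jr_jP_j(S)$ and $c(S)=\sum_jP_j(S)u_j$ be the revenue and consumption rates under equal odds.

**Assumption 1.** *For some vector $\kappa$ of positive unit costs, $R(S)-\kappa\cdot c(S)$ has a unique maximizer $S^\circ$. Under $S^\circ$, regular sales have positive probability and every good has a positive consumption rate. The inventory is $Q=\lfloor Tc(S^\circ)\rfloor$.*

This is the stock that a seller with costs $\kappa$ would order for his fluid plan. We impose the assumption throughout. The instance is fixed as $T\to\infty$, and all constants may depend on it.

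Write $R^\circ=R(S^\circ)$ and $c^\circ=c(S^\circ)$. The fluid revenue under equal odds is $TR^\circ$, and a policy's *fluid gap* is $TR^\circ$ minus its expected revenue. The set of optimal bid prices and its support function are

$$W=\{w\ge0: R(S)-w\cdot c(S)\le R^\circ-w\cdot c^\circ\ \ \forall S\},\qquad h(z)=\max_{w\in W}w\cdot z.$$

Taking $S=\emptyset$ shows that $W$ is bounded, and $\kappa$ lies in its interior. Hence $h$ is convex and Lipschitz, and for some $\epsilon,C>0$,

$$\epsilon|z|\le h(z)-\kappa\cdot z\le C|z|.\tag{1}$$

## 4 The Fluid Gap under Public Fairness

Section 4.1 removes the offer decisions from the problem. Section 4.2 passes to a Brownian limit, which Section 4.3 analyzes.

### 4.1 The Shadow System

In the *shadow system*, $S^\circ$ is always offered and stock is unlimited. A *fair rule* is a publicly fair way of making deliveries in this system.

Put $p_i=P_i(S^\circ)$ for goods, $p=\sum_ip_i$, and $q_j=P_j(S^\circ)$ for OGs. Let $u_{\rm reg}=(p_i/p)_i$. We split the consumption noise as $e_{I_t}-c^\circ=a_t+x_t+y_t$, where

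$$a_t=u_{\xi_t}-c^\circ,\qquad x_t=(e_{I_t}-u_{\xi_t})\mathbb I_{\{\xi_t={\rm reg}\}},\qquad y_t=(e_{I_t}-u_{\xi_t})\mathbb I_{\{\xi_t\text{ is an OG}\}}.$$

Denote the partial sums by $A_t,X_t,Y_t$, and let $N_t=A_t+X_t+Y_t$. The process $A$ is public and uncontrolled. The process $X$ is hidden and uncontrolled. Fairness fixes the law of $Y$, but not its dependence on $X$. The one-period covariances are $\Sigma_A=\operatorname{Cov}(a_t)$ and

$$\Sigma_X=p\big(\operatorname{diag}u_{\rm reg}-u_{\rm reg}u_{\rm reg}^\top\big),\qquad \Sigma_Y=\sum_jq_j\big(\operatorname{diag}u_j-u_ju_j^\top\big).$$

Let $\gamma_T$ be the infimum of $\mathbb E h(N_T)$ over fair rules.

**Proposition 1.** *Under Assumption 1, $TR^\circ-V^{\rm pf}=\gamma_T+O(T^{1/3})$. The same holds for $V^{\rm lot}$, with $\gamma_T$ replaced by the value of $\mathbb Eh(N_T)$ under fresh draws.*

A fair rule cannot simply be run until the first stockout. The continued display of $S^\circ$ reveals something about hidden sales, and so biases the next delivery. Lemma 2 in Appendix A removes this bias exactly.

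### 4.2 The Brownian Problem

Call a triple $(\mathbf A,\mathbf X,\mathbf Y)$ of continuous processes on $[0,1]$ *admissible* if:

1. $(\mathbf A,\mathbf X)$ is a Brownian motion with covariance $\Sigma_A\oplus\Sigma_X$, and its increments after any time $s$ are independent of all three processes up to $s$.
2. $(\mathbf A,\mathbf Y)$ has the law of a Brownian motion with covariance $\Sigma_A\oplus\Sigma_Y$.

The first condition says that the seller cannot foresee demand. The second expresses fairness. Define

$$\gamma=\min_{\rm admissible}\mathbb Eh(\mathbf A_1+\mathbf X_1+\mathbf Y_1).$$

The minimum exists because admissible laws form a weakly compact set on which the cost is uniformly integrable. Let $\gamma^{\rm lot}$ be the cost when the three processes are independent.

**Theorem 1.** *Under Assumption 1,*

$$V^{\rm pf}=TR^\circ-\gamma\sqrt T+o(\sqrt T),\qquad V^{\rm lot}=TR^\circ-\gamma^{\rm lot}\sqrt T+o(\sqrt T).$$

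### 4.3 How Much Noise Can Be Cancelled

**Theorem 2.** *Under Assumption 1, the following hold.*

*(i) If $\Sigma_Y=\alpha^2\Sigma_X$ with $\alpha\ge0$, then $\mathbf Y=-\alpha\mathbf X$ is optimal, and $\gamma=\mathbb Eh(\mathbf A_1+|1-\alpha|\mathbf X_1)$.*

*(ii) We have $\gamma\ge\mathbb Eh(\mathbf A_1)$, with equality if and only if $\Sigma_X=\Sigma_Y$.*

*(iii) If all $p_i>0$ and some $q_j>0$, then $\gamma<\gamma^{\rm lot}$.*

Part (i) covers all two-good instances with $p_1,p_2>0$. It also covers every instance whose choice probabilities under $S^\circ$ are invariant under permutations of the goods.

Part (ii) bears on a question of Liu, Xiao and Zhang: whether a few OGs suffice. For complete cancellation under public fairness, they generally do not.

**Corollary 1.** *We have $\Sigma_X=\Sigma_Y$ if and only if*

$$\frac{p_ip_l}{p}=\sum_{j\ni i,l}\frac{q_j}{|j|^2}\qquad\text{for all goods }i\ne l.\tag{2}$$

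*For almost every $(p_1,\dots,p_m)$, this requires at least $\binom m2$ OGs. It holds if the OGs sold are the pairs $\{i,l\}$, at rates $4p_ip_l/p$.*

## 5 Equal Covariances

When $\Sigma_X=\Sigma_Y$, cancellation is perfect in the Brownian limit. The next theorem gives the exact order of what remains in a finite season.

**Theorem 3.** *If $\Sigma_X=\Sigma_Y\ne0$, then in the shadow system*

$$\inf_{\text{fair rules}}\mathbb E|X_T+Y_T|=\Theta\big(\sqrt{\log T}\big).$$

The lower bound comes from the random order of sales. By time $t$, with constant probability, the accumulated variance of OG deliveries exceeds that of regular purchases by order $\sqrt t$. The seller then has too little hidden randomness, and he must add noise that everyone can see. Later fair deliveries cannot undo that noise on average. This happens on order $\log T$ time scales.

The upper bound cannot rely on the one-for-one reversal of Policy 3, since with three goods no single delivery reverses a regular sale. Instead, the seller keeps a private vector that tracks $X_t+Y_t$. Given the record, this vector has an exactly known Gaussian–Poisson law. He steers the cumulants of this law so that it stays wide during the season and narrows at the end.

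## 6 A Symmetric Market

Call the market *symmetric* if Assumption 1 holds with equal unit costs and $S^\circ$ has the following form. It consists of all $m\ge2$ goods and one OG containing all of them. The OG is chosen with probability $q\in(0,1)$, and each good with probability $(1-q)/m$. In particular, everyone buys under $S^\circ$. Choices from other offer sets are restricted only by Assumption 1.

Let $\beta=\mathbb Eh(G)$, where $G$ is centered Gaussian with covariance $I/m-\mathbf 1\mathbf 1^\top/m^2$. By (1), $\beta>0$.

**Theorem 4.** *In a symmetric market, $V^*=TR^\circ-O(1)$, and*

$$V^*-V^{\rm lot}=\beta\sqrt T+o(\sqrt T),\qquad V^*-V^{\rm pf}=\big|\sqrt{1-q}-\sqrt q\,\big|\,\beta\sqrt T+o(\sqrt T).$$

*If $q=1/2$, then $V^*-V^{\rm pf}=\Theta(\sqrt{\log T})$.*

For example, suppose there are two goods priced at $r$ and an OG priced at $r_o\in(0,r]$, and each customer considers only one product. Then $W=\{w\in[0,r]^2:w_1+w_2\le2r_o\}$ and $\beta=\min(r,2r_o)/\sqrt{2\pi}$.

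**Table 1:** Limit of $(V^*-V^{\rm pf})/(V^*-V^{\rm lot})$ in a Symmetric Market

| OG share $q$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.4 | 0.5 | 0.6 | 0.9 |
|---|---|---|---|---|---|---|---|---|
| Ratio | 0.895 | 0.751 | 0.632 | 0.447 | 0.142 | 0 | 0.142 | 0.632 |

The ratio does not depend on prices or on the number of goods. For small $q$, the fraction recovered is about $\sqrt q$, which is much larger than the share of orders the seller controls. For $q>1/2$, fairness forces more noise into the deliveries than regular purchases can offset.

## 7 Concluding Remarks

Correct beliefs about OG odds are compatible with substantial inventory pooling. The resource that makes this possible is the privacy of regular purchases. It is used completely when their covariance equals that of the advertised lotteries.

Our results concern fixed instances with matched inventories. We have no closed form for $\gamma$ with general nonproportional covariances. The $\sqrt{\log T}$ law is proved for revenue only in the symmetric market. Our rules also use exact couplings whose computational cost we have not studied. Simple rules with the same guarantees would be useful, as would an analysis of records that disclose a fraction of regular purchases.

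## References

[1] Back, K. and H. Pedersen. 1998. Long-Lived Information and Intraday Patterns. *Journal of Financial Markets*. 1: 385-402.

[2] Backhoff-Veraguas, J., M. Beiglböck, Y. Lin, and A. Zalashko. 2017. Causal Transport in Discrete Time and Applications. *SIAM Journal on Optimization*. 27(4): 2528-2562.

[3] Bumpensanti, P. and H. Wang. 2020. A Re-Solving Heuristic with Uniformly Bounded Loss for Network Revenue Management. *Management Science*. 66(7): 2993-3009.

[4] Efron, B. 1971. Forcing a Sequential Experiment to Be Balanced. *Biometrika*. 58(3): 403-417.

[5] Elmachtoub, A.N., D.D. Yao, and Y. Zhou. 2019. The Value of Flexibility from Opaque Selling. Working paper, later in *Management Science*, doi:10.1287/mnsc.2019.02983.

[6] Fay, S. and J. Xie. 2008. Probabilistic Goods: A Creative Way of Selling Products and Services. *Marketing Science*. 27(4): 674-690.

[7] Fay, S. and J. Xie. 2015. Timing of Product Allocation: Using Probabilistic Selling to Enhance Inventory Management. *Management Science*. 61(2): 474-484.

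[8] Freund, D., C. Hssaine, and J.K. Zhao. 2023. End-of-Horizon Load Balancing Problems: Algorithms and Insights. arXiv:2306.01968.

[9] Jasin, S. and S. Kumar. 2012. A Re-Solving Heuristic with Bounded Revenue Loss for Network Revenue Management with Customer Choice. *Mathematics of Operations Research*. 37(2): 313-345.

[10] Kyle, A.S. 1985. Continuous Auctions and Insider Trading. *Econometrica*. 53(6): 1315-1335.

[11] Lassalle, R. 2018. Causal Transport Plans and Their Monge–Kantorovich Problems. *Stochastic Analysis and Applications*. 36(3): 452-484.

[12] Liu, Q., Y. Xiao, and D. Zhang. 2021. Opaque Selling of Multiple Substitutable Products with Finite Inventories. Manuscript, version of November 17.

[13] Liu, Y.P., A. Sah, and M. Sawhney. 2022. A Gaussian Fixed Point Random Walk. *Innovations in Theoretical Computer Science*.

[14] Marton, K. 1986. A Simple Proof of the Blowing-Up Lemma. *IEEE Transactions on Information Theory*. 32(3): 445-446.

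[15] McNulty, Z. and D. Raban. 2026. Self-Balancing Sequential Sampling: Fast Convergence with Controlled Predictability. arXiv:2607.20818.

[16] Peres, Y., K. Talwar, and U. Wieder. 2015. Graphical Balanced Allocations and the $(1+\beta)$-Choice Process. *Random Structures & Algorithms*. 47(4): 760-775.

[17] Sailer, D., R. Klein, and C. Steinhardt. 2026. Honesty is the Best Policy ... or is it? Demand Management for Probabilistic Service Options. arXiv:2610.21351.

[18] Shayevitz, O. and M. Feder. 2011. Optimal Feedback Communication via Posterior Matching. *IEEE Transactions on Information Theory*. 57(3): 1186-1222.

[19] Xiao, Y. and J. Chen. 2014. Evaluating the Potential Effects from Probabilistic Selling of Seasonal Items. *Naval Research Logistics*. 61(8): 604-620.

[20] Xu, X., C. Wu, J. Lu, K. Tan, S. Tao, and H. Hong. 2026. Collusion with Competitive Marginals: Price-Level Audits Are Blind by Construction. arXiv:2607.26385.

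## Appendix A: Passing Between Policies and Rules

Throughout, $C$ denotes a constant that may change from line to line. Under any fair rule, the pairs $(\xi_t,x_t)$ are i.i.d., and so are the pairs $(\xi_t,y_t)$. Hence each of $A,X,Y$ is a centered random walk with bounded steps. In particular, $\mathbb EN_T=0$ and $\gamma_T=O(\sqrt T)$.

**Lemma 1.** *If a publicly fair policy has fluid gap $\ell$, then $\ell\ge0$ and some fair rule satisfies $\mathbb Eh(N_T)\le\ell+C\sqrt\ell$. For a lottery policy, the fresh-draw rule does.*

*Proof.* In the real system, let $N^{\rm real}=\sum_t(e_{I_t}-c(S_t))$. Call $t$ a deviation if $S_t\ne S^\circ$, and let $D$ count the deviations. Total consumption is at most $Tc^\circ$, so $\sum_t(c(S_t)-c^\circ)\le-N^{\rm real}$. On every path, therefore,

$$\sum_tR(S_t)\le TR^\circ-w\cdot N^{\rm real}\qquad\text{for all }w\in W.$$

For $w=\kappa$, uniqueness of $S^\circ$ lets us subtract $\eta D$ from the right side, for a constant $\eta>0$. Now write

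$$e_{I_t}-c(S_t)=(e_{I_t}-u_{J_t})+(u_{J_t}-c(S_t)).\tag{3}$$

The first term is a martingale difference for the public record, and the second is one for the seller's history. Both remain so when multiplied by $\mathbb I_{\{S_t\ne S^\circ\}}$. Thus $\mathbb EN^{\rm real}=0$, and

$$\ell\ge\mathbb Eh(N^{\rm real}),\qquad \ell\ge\eta\,\mathbb ED.$$

Define a rule by simulating the policy. When $S_t=S^\circ$, pass it the shadow customer and copy its delivery. At a deviation, pass it an independently simulated customer, and fill any shadow OG order by a fresh draw.

Given the set of deviations, the shadow data from those periods are independent of the simulated history. So each shadow delivery is uniform given the real and shadow records together, and the rule is fair. If the policy uses lotteries, all the rule's draws are fresh.

Finally, $N_T-N^{\rm real}$ is a sum over deviations of the shadow increment minus the two terms in (3). Each of these three sums is a martingale in its own filtration, with second moment at most $C\,\mathbb ED$. Hence $\mathbb E|N_T-N^{\rm real}|\le C\sqrt\ell$. Since $h$ is Lipschitz, the lemma follows. □

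**Lemma 2.** *Fix a fair rule, a horizon $T'\le T$, and margins $g(t)\ge0$. Let $\sigma$ be the first $t\ge0$ at which the cumulative shadow consumption of some good $i$ is at least $Q_i-g(t)$, capped at $T'$. There is a publicly fair policy for the first $T'$ periods with the following properties.*

*It offers $S^\circ$ through period $\rho$ and nothing afterwards. Its deliveries agree with the rule's except in certain corrected periods. If $C_t$ counts the corrections through period $t$, then*

$$\rho=\sigma\wedge\min\{t:C_t>g(t)\},\qquad \mathbb EC_\rho\le\mathbb E(T'-\sigma).$$

*Proof.* Run the rule internally, without modification, and call its deliveries $I_t^\circ$. Let $\omega_1,\omega_2,\dots$ be independent uniform variables. Let $\mathcal H_t$ be generated by the labels through $t$, the earlier shadow OG deliveries, and $\omega_1,\dots,\omega_{t-1}$.

Suppose $\xi_t$ is OG $j$. Given $\mathcal H_t$, the law of $I_t^\circ$ is $u_j$. Let $\pi_t$ be its law given $\mathcal H_t$ and the event $\{\sigma\ge t\}$, with $\pi_t=u_j$ if that event has conditional probability zero. Then

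$$d_{\rm TV}(\pi_t,u_j)\le\mathbb P(\sigma<t\mid\mathcal H_t).$$

Use $\omega_t$ to pass $I_t^\circ$ through a maximal coupling kernel from $\pi_t$ to $u_j$, and call the output $I_t$. Count a correction if $I_t\ne I_t^\circ$. Make this definition on all paths, so that $C_1,\dots,C_{t-1}$ are $\mathcal H_t$-measurable. The policy delivers $I_t$ when $t\le\rho$.

If $t\le\rho$, every real stock before period $t$ exceeds $g(t-1)-C_{t-1}\ge0$. So $S^\circ$ may be offered.

The event $\{t\le\rho\}$ is the intersection of $\{\sigma\ge t\}$ with an event in $\mathcal H_t$. On it, the public record is determined by $\mathcal H_t$. Therefore $I_t$ has law $u_j$ given that record. Lastly,

$$\mathbb EC_\rho\le\mathbb EC_\sigma\le\sum_{t\le T'}\mathbb P(\sigma<t)=\mathbb E(T'-\sigma).\qquad\square$$

## Appendix B: Proofs

**Proof of Proposition 1.** Let $f(z)$ be the maximum of $\sum_S\tau(S)R(S)$ over probability vectors $\tau$ with $\sum_S\tau(S)c(S)\le c^\circ-z$. By duality,

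$$f(z)=\min_{w\ge0}\Big\{w\cdot(c^\circ-z)+\max_S[R(S)-w\cdot c(S)]\Big\}.$$

At $z=0$ the minimum is $R^\circ$, attained exactly on $W$. As $f$ is polyhedral, $f(z)=R^\circ-h(z)$ near zero.

Fix a fair rule and a small constant $\delta>0$. Put $b=\lceil T^{2/3}\rceil$ and $T'=T-b$, and apply Lemma 2 with $g=0$. Hoeffding's inequality, applied separately to $A,X,Y$, gives

$$\mathbb P(|N_{T'}|>\delta b)\le C\exp(-T^{1/3}/C).$$

For large $T$, this also bounds $\mathbb P(\sigma<T')$. Lemma 2 bounds the probability of any correction by $T$ times as much. So, outside an event of probability $o(1/T)$, we have $\rho=T'$, no corrections, and $|N_{T'}|\le\delta b$. On the exceptional event, offer nothing further.

Otherwise the remaining stock is $Q'=bc^\circ-N_{T'}+O(1)$, with every coordinate of order $b$. Take $\tau$ optimal for $f(c^\circ-Q'/b)$. Draw the remaining offers independently from $\tau$, use fresh lotteries, and stop at the first stockout. This continuation is publicly fair.

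Let $M_s$ be its centered consumption walk. If good $i$ runs out after $s$ periods, then $Q_i'\le sQ_i'/b+|M_s|$, so $b-s\le C\max_{s\le b}|M_s|$. By Doob's inequality, the continuation earns at least $bR^\circ-h(N_{T'})-O(\sqrt b)$.

Since $\mathbb E|N_T-N_{T'}|=O(\sqrt b)$, the total gap is at most $\mathbb Eh(N_T)+O(T^{1/3})$, uniformly over rules. The optimal gap is thus $O(\sqrt T)$, and Lemma 1 gives the reverse inequality. For the fresh-draw rule, Lemma 2 makes no corrections, so the same argument applies to $V^{\rm lot}$. □

**Proof of Theorem 1.** The lottery statement follows from Proposition 1 and the central limit theorem. It remains to show that $\gamma_T/\sqrt T\to\gamma$.

*Lower bound.* Under any sequence of fair rules, Donsker's theorem applies to both $(A,X)$ and $(A,Y)$. The covariances are block diagonal, because $x_t$ and $y_t$ have mean zero given $\xi_t$. So the rescaled triples are tight. Independence of future $(A,X)$-increments from the joint past passes to weak limits, so every limit is admissible. Bounded second moments give $\liminf\gamma_T/\sqrt T\ge\gamma$.

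*Upper bound.* Fix an optimal triple and an integer $L$. Let $(\alpha_l,\chi_l,\eta_l)_{l\le L}$ be its increments over $L$ equal intervals. Split the season into $L$ blocks of length $\nu=\lfloor T/L\rfloor$ and a remainder. Below, "close" means within $o(1)$ in $L^1$ as $T\to\infty$. After block $l$, the seller takes three steps, each with independent auxiliary randomness.

1. From the block's labels, he generates $\hat\alpha_l$ with the law of $\alpha_l$, close to the block sum of $a_t/\sqrt T$. Conditionally on the labels, he couples the block sum of $x_t/\sqrt T$ to a close vector $\hat\chi_l$ with the law of $\chi_l$. The central limit theorem permits both couplings. By construction, $\hat\chi_l$ is independent of the labels and of $\hat\alpha_l$ jointly.
2. He draws $\hat\eta_l$ from the conditional law of $\eta_l$ given $(\alpha_k,\chi_k)_{k\le l}$ and $(\eta_k)_{k<l}$, evaluated at the hatted values.
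3. From $\hat\eta_l$, he generates one list of length $\nu$ for each OG $j$. Unconditionally, all entries are independent, with law $u_j$ in list $j$. The coupling makes $\hat\eta_l$ close to $T^{-1/2}$ times the sum, over $j$, of the first $\lfloor\nu q_j\rfloor$ centered entries of list $j$.

In block $l+1$, he serves OG buyers from these lists in order. In the first block and the remainder, he uses fresh draws. This rule is nonanticipating.

By the first admissibility condition, the hatted array has the law of the original array. By the second, the $\hat\eta_l$ are mutually independent and jointly independent of $\hat\alpha$. They depend on the labels only through $\hat\alpha$. So all list entries are independent of each other and of all labels, and the rule is fair.

The number of entries used from list $j$ differs from $\nu q_j$ by $O(\sqrt T)$ in mean. This changes its centered sum by $O(T^{1/4})$ in mean. The first block's draws and the unused $\hat\eta_L$ each contribute $O(L^{-1/2})$ after scaling. Hence

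$$\mathbb E\Big|N_T/\sqrt T-\sum_l(\hat\alpha_l+\hat\chi_l+\hat\eta_l)\Big|\le CL^{-1/2}+o(1).$$

Let $T\to\infty$ and then $L\to\infty$. □

**Proof of Theorem 2.** Write $A,X,Y$ for the terminal values of an admissible triple. Given $A=a$, both $X$ and $Y$ keep their Gaussian laws.

(i) Let $0<\alpha<1$ and $g(z)=h(a+(1-\alpha)z)$. We have

$$X=(1-\alpha)\frac{X+Y}{1-\alpha}+\alpha\Big(-\frac Y\alpha\Big),$$

and $-Y/\alpha$ has the law of $X$. Convexity gives $\mathbb E[g(X)\mid a]\le\mathbb E[g((X+Y)/(1-\alpha))\mid a]$, which is the required lower bound. For $\alpha>1$, exchange $X$ and $Y$. The case $\alpha=1$ is Jensen's inequality, and $\alpha=0$ is immediate. The admissible choice $\mathbf Y=-\alpha\mathbf X$ attains the bound.

(ii) Jensen's inequality gives the bound, and (i) gives equality when $\Sigma_X=\Sigma_Y$. Conversely, suppose an optimal triple gives equality. For each $a$, choose $w\in W$ with $h(a)=w\cdot a$. For almost every $a$, equality forces $h(a+X+Y)=w\cdot(a+X+Y)$ almost surely. Thus $v\cdot(X+Y)\ge-v\cdot a$ for all $v\in w-W$.

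The set $w-W$ has interior. If $\Sigma_X\ne\Sigma_Y$, it therefore contains a $v$ for which $v\cdot X$ and $v\cdot Y$ have different variances. The sum of two such normal variables cannot be bounded below, because the lower tail of one is heavier than any shift of the upper tail of the other. This is a contradiction.

(iii) Here $\Sigma_X$ is invertible on $\mathbf 1^\perp$, which contains the range of $\Sigma_Y$. For small $\varepsilon>0$, let $\mathbf Y$ be $-\varepsilon\Sigma_Y\Sigma_X^{-1}\mathbf X$ plus an independent Brownian motion with covariance $\Sigma_Y-\varepsilon^2\Sigma_Y\Sigma_X^{-1}\Sigma_Y$.

The triple is admissible, and $X+Y$ has covariance $\Sigma_X+(1-2\varepsilon)\Sigma_Y$. Adding an independent $\mathcal N(0,2\varepsilon\Sigma_Y)$ vector gives the lottery law. This strictly increases $\mathbb Eh$, since by (1) the convex function $h$ is not affine on any line. □

**Proof of Corollary 1.** Both matrices have zero row sums, and (2) equates their off-diagonal entries. For almost every $(p_i)$, the numbers $p_ip_l/p$ with $i<l$ are linearly independent over $\mathbb Q$. By (2), they lie in the rational span of the $q_j$. So at least $\binom m2$ of the $q_j$ are nonzero. The last claim follows by substitution. □

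**Proof of Theorem 3: lower bound.** Project all vectors on a direction in which $\Sigma_X$ is positive, keeping the same notation. Put $Z=X+Y$ and

$$L_t=\sum_{s\le t}\big[\operatorname{Var}(y_s\mid\xi_s)-\operatorname{Var}(x_s\mid\xi_s)\big].$$

This random walk has bounded steps of mean zero. It is nondegenerate, since it falls at regular sales.

Condition on all $T$ labels. Future labels are independent of the past, so $Y$ remains a martingale for the filtration $\mathcal G_t$ generated by all labels and the OG deliveries through $t$. Likewise, $X$ is a martingale for the larger filtration that also contains the customers' choices through $t$.

For any $\mathcal G$-stopping time $\tau\le T$, optional stopping and the inequality $2y(x+y)\ge y^2-x^2$ give

$$2\,\mathbb E[Y_\tau Z_T\mid\mathcal G_0]=2\,\mathbb E[Y_\tau Z_\tau\mid\mathcal G_0]\ge\mathbb E[Y_\tau^2-X_\tau^2\mid\mathcal G_0]=\mathbb E[L_\tau\mid\mathcal G_0].\tag{4}$$

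Let $K=\lfloor\log_4T\rfloor$. For $1\le k\le K$, put $t_k=4^k$ and $\alpha_k=2^{-k}\mathbb I_{\{L_{t_k}>0\}}$. These weights are $\mathcal G_0$-measurable, so

$$H_t=\sum_{k=1}^K\alpha_kY_{t\wedge t_k}$$

is a $\mathcal G$-martingale. Its $t$-th increment has size at most $C/\sqrt t$, and hence $\mathbb EH_T^2\le CK$.

Let $\tau$ be the first time that $|H_t|\ge\Lambda\sqrt K$, capped at $T$. Then $|H_\tau|\le\Lambda\sqrt K+C$ and $\mathbb P(\tau<T)\le C/\Lambda^2$. Applying (4) to each $\tau\wedge t_k$ yields

$$2\,\mathbb E[H_\tau Z_T]\ge\sum_k2^{-k}\,\mathbb EL_{t_k}^+-2\,\mathbb E\Big[\mathbb I_{\{\tau<T\}}\sum_k2^{-k}\max_{t\le t_k}|L_t|\Big].$$

The first sum is at least $c_1K$ for a constant $c_1>0$. By the Cauchy–Schwarz and Doob inequalities, the subtracted term is at most $CK/\Lambda$. For a large constant $\Lambda$, we obtain $(\Lambda\sqrt K+C)\,\mathbb E|Z_T|\ge c_1K/4$. □

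**Proof of Theorem 3: upper bound.** All $x_t$ and $y_t$ lie in $E=\operatorname{range}\Sigma_X$. Choose coordinates on $E$ in which $\Sigma_X=\Sigma_Y=I$.

Let $K_\xi$ be the cumulant generating function of $e_i-u_\xi$, where $i\sim u_\xi$. Write $[F]$ for the Taylor polynomial of $F$ at zero through degree five. Let $\mathcal P$ be the space of polynomials on $E$ whose terms have degrees two through five, with any fixed norm.

*Step 1: a family of laws.* The polynomials $\sum_{k=2}^5(\theta\cdot v)^k/k!$, for $v\in E$, span $\mathcal P$. Indeed, rescaling $v$ separates the degrees, and $k$-th powers of linear forms span all forms of degree $k$. Choose vectors $v_l$ whose polynomials $\psi_l$ form a basis.

For $s\ge0$ and $\lambda=(\lambda_l)\ge0$, let $\mu(s,\lambda)$ be the law of

$$\sqrt s\,G+\sum_l(\Pi_l-\lambda_l)v_l,$$

where $G$ is standard normal, $\Pi_l$ is Poisson with mean $\lambda_l$, and all are independent. The parameters add under convolution. The truncated cumulant generating function is

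$$\Psi(s,\lambda)=s|\theta|^2/2+\sum_l\lambda_l\psi_l.$$

*Step 2: a change of variables.* We claim that there is $\delta_0>0$ with the following property. For each $d\in\mathcal P$ with $|d|\le\delta_0$, there is a map $\phi(\theta)=-B\theta+\Phi(\theta)$ such that

$$\sum_jq_j[K_j\circ\phi]=p[K_{\rm reg}]-d.\tag{5}$$

Here $B$ is symmetric with $|B-I|\le C|d|$. The polynomial map $\Phi$ has terms of degrees two through four, with uniformly bounded coefficients.

Both $\sum_jq_jK_j$ and $pK_{\rm reg}$ have quadratic part $|\theta|^2/2$. Choose $B$ as the positive square root that matches the quadratic terms in (5). For $k=2,3,4$ in turn, add a homogeneous term $\Phi_k$ of degree $k$. This changes the left side by $-B\theta\cdot\Phi_k$ in degree $k+1$, and leaves lower degrees unchanged. By Euler's identity, any desired change $g$ in that degree is achieved by $\Phi_k=-B^{-1}\nabla g/(k+1)$. This proves the claim.

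*Step 3: the public state.* For a large constant $M$, put $s_t=\sqrt{M+\min(t,T-t)}$. The seller maintains a vector $\lambda_t\ge M\mathbf 1$, determined by the record, and a private vector $U_t$. We preserve the invariant

$$U_t\sim\mu(s_t,\lambda_t)\quad\text{given the record at the end of period }t.\tag{6}$$

Start with $\lambda_0=M\mathbf 1$ and an independent $U_0$ of the required law.

Before period $t$, choose a small drift $b_t$ as a function of $\lambda_{t-1}$, specified in Step 5. Apply Step 2 to

$$d_t=\sum_lb_{t,l}\psi_l+(s_t-s_{t-1})|\theta|^2/2,$$

obtaining $\phi_t,B_t,\Phi_t$. Define $\lambda_t'$ by

$$\Psi(s_t,\lambda_t')-\Psi(s_{t-1},\lambda_{t-1})=\begin{cases}0,&\xi_t=0,\\ [K_{\rm reg}],&\xi_t={\rm reg},\\ \Phi_t\cdot y_t-[K_j\circ\phi_t],&\xi_t\text{ is OG }j.\end{cases}\tag{7}$$

If the delivery is fair, (5) shows that the right side has conditional mean $d_t$ given the past record. Hence $\lambda_t'-\lambda_{t-1}$ has conditional mean $b_t$.

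Provided $|d_t|\le\delta_0$ and $|s_t-s_{t-1}|\le1$, each coordinate moves by at most a constant $C_0\ge1$ that does not depend on $M$. We take $M\ge\max(4,2C_0)$.

*Step 4: the delivery.* Condition on the past record and on $\xi_t$. Let $V=U_{t-1}+x_t$. By (6), its law is $\mu(s_{t-1},\lambda_{t-1})$ convolved with the conditional law of $x_t$.

Define a target pair $(y,U')$ as follows. If $\xi_t$ is OG $j$, then $y$ is a centered draw from $u_j$. Otherwise $y=0$. Given $y$, let $U'\sim\mu(s_t,\lambda_t')$, using (7) with $y_t=y$. Put $V'=U'-B_ty$.

The laws of $V$ and $V'$ have the same moments through order five. This is immediate in the first two cases of (7). In the third, the moment generating function of $V'$ is

$$e^{\Psi(s_{t-1},\lambda_{t-1})-[K_j\circ\phi_t]}\;\mathbb Ee^{\phi_t(\theta)\cdot y}+O(|\theta|^6)=e^{\Psi(s_{t-1},\lambda_{t-1})}+O(|\theta|^6).$$

Both laws have the convolution factor $\mu(s_{t-1}-1,\lambda_{t-1}-C_0\mathbf 1)$. The two remaining factors also agree through order five, and their sixth moments are uniformly bounded.

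Convolving a 1-Lipschitz function with the common factor bounds its sixth derivatives by $Cs_{t-1}^{-5/2}$, because of the Gaussian part. Taylor's theorem and Kantorovich duality therefore give a coupling with

$$\mathbb E|V'-V|\le Cs_{t-1}^{-5/2}.\tag{8}$$

The seller knows $V$. He samples $(y,U')$ from its conditional law given $V$ in this coupling. If the order is for an OG, he delivers the good corresponding to $y$. Given the record, $(y,U')$ has exactly the target law, so the delivery is fair.

He then sets $\lambda_t=\max(\lambda_t',M\mathbf 1)$ coordinatewise and $U_t=U'+\zeta_t$, where $\zeta_t$ is a fresh draw from $\mu(0,\lambda_t-\lambda_t')$. This restores (6).

With $\varepsilon_t=V'-V$, we have $U_t=U_{t-1}+x_t+B_ty_t+\varepsilon_t+\zeta_t$. Summing gives

$$X_T+Y_T=U_T-U_0+\sum_t(I-B_t)y_t-\sum_t\varepsilon_t-\sum_t\zeta_t.\tag{9}$$

*Step 5: the drift.* Choose $\delta\in(0,1]$ so that $\max_l|b_{t,l}|\le\delta$ and $|s_t-s_{t-1}|\le\delta$ imply $|d_t|\le\delta_0$. Put $\Gamma=4C_0^2$. Enlarge $M$ so that $\Gamma/M\le\delta$ and $M^{-1/2}\le\delta$. Then $|s_t-s_{t-1}|\le1/s_t\le\delta$.

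For $z>0$ and $k_t=T-t+M^2$, define

$$f_t(z)=\max_{0\le\vartheta\le\delta}\big(\vartheta z-k_t\vartheta^2/2\big)-\Gamma\log z.$$

Fix a coordinate $l$. Write $z=\lambda_{t-1,l}$ and $\vartheta=\min(z/k_t,\delta)$, and choose

$$b_{t,l}=-f_t'(z)=\Gamma/z-\vartheta\in[-\delta,\delta].$$

Since $k_{t-1}=k_t+1$ and $\vartheta\le z/k_t$,

$$f_t(z)\le f_{t-1}(z)+\frac{\vartheta^2}2,\qquad b_{t,l}^2\ge\vartheta^2+\frac{\Gamma^2}{z^2}-\frac{2\Gamma}{k_t}.$$

Within distance $C_0$ of $z$, the derivative $f_t'$ is Lipschitz with constant $1/k_t+4\Gamma/z^2$. Also, $f_t$ is nonincreasing on $(0,M]$, so raising $\lambda'_{t,l}$ to $M$ cannot increase it. Conditionally on the past record, Taylor's theorem gives

$$\begin{aligned}\mathbb Ef_t(\lambda_{t,l})&\le f_t(z)-b_{t,l}^2+\frac{\Gamma^2}{2z^2}+\frac C{k_t}\\&\le f_{t-1}(z)-\frac12\Big(\vartheta^2+\frac{\Gamma^2}{z^2}\Big)+\frac C{k_t}.\end{aligned}$$

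Now sum over $t$. We have $f_0(M)\le C$, $f_T(z)\ge\delta z/2-C$, and $b_{t,l}^2\le\vartheta^2+\Gamma^2/z^2$. It follows that

$$\mathbb E\lambda_{T,l}+\sum_t\mathbb E\big[b_{t,l}^2+\lambda_{t-1,l}^{-2}\big]=O(\log T).\tag{10}$$

*Step 6: the error.* We bound the terms of (9).

- By (6) and (10), $\mathbb E|U_T|^2+\mathbb E|U_0|^2=O(\log T)$.
- The sum $\sum_t(I-B_t)y_t$ is a martingale for the public record. Its second moment is at most $C\sum_t(\mathbb E|b_t|^2+s_t^{-2})=O(\log T)$.
- By (8), $\sum_t\mathbb E|\varepsilon_t|\le C\sum_{k\ge0}(M+k)^{-5/4}=O(1)$.
- A coordinate is raised only if $\lambda_{t-1,l}\le M+C_0$, and then by at most $C_0$. So the martingale $\sum_t\zeta_t$ has second moment at most $C\sum_{t,l}\mathbb E\lambda_{t-1,l}^{-2}=O(\log T)$.

Hence $\mathbb E|X_T+Y_T|=O(\sqrt{\log T})$. □

**Proof of Theorem 4.** Here $A\equiv0$ and $p=1-q$. Take any shadow rule, fair or not. Define $\sigma$ as in Lemma 2, with $T'=T$ and $g(t)=p(T-t)/(2m)$.

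If $\sigma<T$, some good has consumption at least $T/m-1-g(\sigma)$ at time $\sigma$. Later regular customers add $2g(\sigma)$ units of that good in conditional expectation. Therefore $\mathbb Eg(\sigma)\le1+\mathbb E|N_T|$, which gives

$$\mathbb E(T-\sigma)\le C(1+\mathbb E|N_T|).\tag{11}$$

*The unrestricted seller.* With equal unit costs, $\kappa\cdot e_{I_t}$ does not depend on fulfillment. So $\mathbb E\sum_t\kappa\cdot c(S_t)\le\kappa\cdot Q$ under every policy, and Assumption 1 gives $V^*\le TR^\circ$.

For the reverse bound we use the following result of Peres et al. (2015). Fix $m$ and $q\in(0,1)$. Place each ball in a uniform bin with probability $1-q$, and otherwise in the less loaded of two uniformly sampled bins. Then the expected difference between the maximum and average loads is bounded uniformly in the number of balls.

The seller can implement this process with his OG orders. The coordinates of $N_T$ sum to zero, so $\mathbb E|N_T|=O(1)$. Offering $S^\circ$ until $\sigma$ and using (11) gives $V^*=TR^\circ-O(1)$.

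*The square-root terms.* With $G$ as in Section 6, we have $\Sigma_X=(1-q)\operatorname{Cov}(G)$ and $\Sigma_Y=q\operatorname{Cov}(G)$. Thus $\gamma^{\rm lot}=\beta$, and Theorem 2(i) gives $\gamma=|\sqrt{1-q}-\sqrt q|\,\beta$. Theorem 1 yields both expansions.

*The case $q=1/2$.* By (1) and Theorem 3, $\gamma_T=\Theta(\sqrt{\log T})$. Lemma 1 shows that every publicly fair policy has gap at least $\gamma_T/2-C$.

For the upper bound, apply Lemma 2 to the rule constructed for Theorem 3, with the margins $g$ above. The definition of $\rho$ gives $g(\rho)\le g(\sigma)+C_\rho$. Together with $\mathbb EC_\rho\le\mathbb E(T-\sigma)$ and (11), this bounds the policy's gap by

$$R^\circ\,\mathbb E(T-\rho)\le C(1+\mathbb E|N_T|)=O\big(\sqrt{\log T}\big).$$

Since $V^*=TR^\circ-O(1)$, the result follows. □
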